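\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\begin{document}

\title{DSBBA: a Deterministic Strongly-Budget-Balanced Double Auction with Two Rebates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Segal-Halevi, Hassidim and Aumann (2016) gave a truthful, individually-rational, prior-free and strongly-budget-balanced double auction for single-unit traders. With $k$ efficient deals it attains $1-1/k$ of the optimal gain-from-trade in expectation, but a single run may lose almost everything. They asked whether a deterministic mechanism with these four properties can be approximately optimal. We show that it can. Our mechanism, DSBBA, gives the participants at least $1-1/(k-\frac32)$ of the optimum on every input with $k\ge3$. It charges individual prices and pays rebates to two participants fixed in advance, whether or not they trade. Some departure from a single price is necessary: for every $k\ge3$, no deterministic, truthful, individually-rational single-price mechanism without rebates guarantees more than half of the optimum.
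\end{abstract}

\section{Introduction}
A \emph{double auction} matches sellers, each holding one unit of a good, with buyers, each wanting one unit. Valuations are private. A deal between a buyer of value $b$ and a seller of value $s$ creates a \emph{gain-from-trade} of $b-s$. To maximize the total gain, one pairs the highest buyer with the lowest seller, the second-highest with the second-lowest, and so on while the gain is non-negative. Let $k$ be the number of these \emph{efficient deals}. Myerson and Satterthwaite \cite{MS} showed that truthfulness and voluntary participation rule out full efficiency without a subsidy, so some of the gain must be given up.

\subsection{Trade Reduction and SBBA}
McAfee's mechanism \cite{McAfee} cancels at most the last efficient deal. It is deterministic and creates at least $1-1/k$ of the optimal gain, but the auctioneer may keep nearly all of it. Segal-Halevi, Hassidim and Aumann \cite{SBBA} therefore measure the \textbf{market-gain-from-trade}, which is the sum of the participants' net utilities. Their mechanism, SBBA, is \emph{strongly budget-balanced}: the payments sum to zero. It uses one price, and when this price leaves $k$ sellers facing $k-1$ buyers, it removes a random seller. Its expected market-gain-from-trade is at least $1-1/k$ of the optimum. The lottery is essential to this guarantee.

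\begin{example}\label{ex:lottery}
There are $k\ge2$ buyers of value $1$, one seller of value $0$, and $k-1$ sellers of value $1-\varepsilon$. The optimum is $1+(k-1)\varepsilon$. With probability $1/k$, SBBA removes the seller of value $0$ and gains only $(k-1)\varepsilon$. If the lottery is replaced by a fixed priority order in which this seller is last, the same happens with certainty. \qed
\end{example}

The first open question of \cite{SBBA} is whether a deterministic mechanism can be strongly budget-balanced, prior-free, truthful, individually-rational and approximately optimal.

\subsection{The New Mechanism}
We answer this question affirmatively. For a fixed set of participants, DSBBA (Deterministic SBBA) has the following properties.
\begin{itemize}
\item It is \textbf{deterministic} and \textbf{prior-free}: it uses neither random bits nor distributional information.
\item It is \textbf{dominant-strategy truthful} and \textbf{individually-rational}. Nobody trades at a loss, and nobody pays without trading.
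\item It is \textbf{strongly budget-balanced} on every input.
\item On \textbf{every input} with $k\ge3$, its market-gain-from-trade is at least $1-1/(k-\frac32)$ of the optimum.
\end{itemize}
Thus the guarantee for a single run rises from $0$ to $1-1/k-O(1/k^2)$.

The mechanism singles out one buyer and one seller, the \emph{anchors}. Both must be allowed to trade, since either may account for most of the gain. We design the allocation so that each trader's price responds to the bid of only one anchor. The surplus collected from that trader can then be paid to the other anchor without affecting anyone's incentives.

There are two costs. First, the ratio is below the expected ratio of SBBA by $3/(k(2k-3))$, and we give no guarantee for $k\le2$. Second, there is no single price, and an anchor may receive money without trading. This is allowed by the definition of strong budget-balance in \cite{SBBA}, but not by the stricter \emph{direct-trade} notion of \cite{CB17}. Our second result shows that the payment format of SBBA cannot be kept: with a single price and no rebates, a deterministic, truthful and individually-rational mechanism cannot guarantee a ratio above $1/2$ for any $k\ge3$.

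Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:mech} presents DSBBA, and Section~\ref{sec:single} proves the bound for single-price mechanisms.

\section{Related Work}\label{sec:related}
\subsection{Double auctions}
The closest works are \cite{McAfee} and \cite{SBBA}. Giving up marginal deals, and using the midpoint of a bid and an ask as a price, are both McAfee's ideas.

Gonen and Segal-Halevi \cite{GS} extend SBBA to multi-sided markets and retain its lottery. MUDA \cite{MUDA} balances the budget for multi-unit traders by splitting the market at random. Babaioff and Nisan \cite{BN} randomize between VCG and trade reduction to balance the budget ex ante. Colini-Baldeschi et al.\ \cite{CB16,CB17} obtain strong budget-balance and a constant fraction of the optimal welfare using priors. Anbarci and Roy \cite{AR} give a uniform-price variant of McAfee's mechanism in a different model, where traders face no-loss constraints. Babaioff, Frey and Nisan \cite{BFN} characterize truthful strongly-budget-balanced mechanisms for one seller and two buyers.

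The table lists worst-case ratios of the market-gain-from-trade to the optimum, for $k\ge3$. All three mechanisms are prior-free, truthful and individually-rational.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Mechanism}&\textbf{Random}&\textbf{Budget}&\textbf{Rebates}&\textbf{Expected}&\textbf{Every run}\\
\hline\hline
McAfee \cite{McAfee}&No&Surplus&No&$0$&$0$\\ \hline
SBBA \cite{SBBA}&Yes&Balance&No&$1-1/k$&$0$\\ \hline\hline
DSBBA&No&Balance&Two&\multicolumn{2}{c|}{$1-1/(k-3/2)$}\\ \hline
\end{tabular}
\end{center}

\subsection{Redistribution mechanisms}
A rebate preserves truthfulness if it is independent of its recipient's bid; see, e.g., Cavallo \cite{Cavallo}. The classical route to exact balance is to exclude an agent and give him the whole surplus \cite{GL,Faltings}. Nath and Sandholm \cite{NS} study such \emph{sink} agents in general domains, and \cite{CB17} applies the idea to two-sided markets. Guo and Conitzer \cite{GC} split a one-sided auction into two groups and give the revenue of each group to the other.

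Our crosswise rebates follow these ideas. However, a fixed excluded agent may hold all of the gain, and a fixed partition may separate the efficient buyers from the efficient sellers. The new ingredient is an allocation rule that permits crosswise rebates while both recipients take part in one nearly efficient market.

\section{The DSBBA Mechanism}\label{sec:mech}
Valuations are non-negative reals, utilities are quasi-linear, and there is at least one trader on each side. Buyers are ordered by decreasing bid and sellers by increasing ask, with ties broken by a fixed order of names. A trader \emph{beats} another on the same side if he comes first in this ordering.

Before the bidding, fix an anchor buyer $X$ and an anchor seller $Y$. Denote their bids by $x$ and $y$. All other traders are \emph{ordinary}. Write $b_1\ge b_2\ge\cdots$ and $s_1\le s_2\le\cdots$ for the bids of the \emph{ordinary} traders only; ``buyer $j$'' and ``seller $j$'' refer to these ranks. Let $r$ be the largest index with $b_r\ge s_r$, or $0$ if there is none. The first $r$ ordinary traders on each side are the \emph{candidates}.

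If $r\le1$, there is no trade and no payment. Otherwise, put $b_0=+\infty$ and $s_0=-\infty$, and proceed as follows.

\paragraph{Admission.}
The first $r-1$ candidates on each side are admitted. In addition,
\begin{align}
\text{buyer $r$ is admitted}&\iff b_r\ge (b_{r-2}+s_{r-1})/2,\label{eq:buy}\\
\text{seller $r$ is admitted}&\iff s_r\le (b_{r-1}+s_{r-2})/2.\label{eq:sell}
\end{align}
Both tests fail when $r=2$. An ordinary trader who is not admitted does not trade.

\paragraph{Allocation.}
When two traders \emph{compete}, the one who beats the other trades and the other does not.

\smallskip\noindent\textbf{Case 1}: both sides have the same number $q\in\{r-1,r\}$ of admitted traders. The first $q-1$ on each side trade. $X$ competes with buyer $q$, and $Y$ competes with seller $q$.

\smallskip\noindent\textbf{Case 2}: buyer $r$ is admitted and seller $r$ is not. Buyers $1,\dots,r-2$ and sellers $1,\dots,r-1$ trade. Of buyers $r-1$ and $r$, the one with the \emph{earlier name} competes with $X$. The other one and $Y$ both trade if $y\le s_r$; otherwise neither does.

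\smallskip\noindent\textbf{Case 3}: seller $r$ is admitted and buyer $r$ is not. Sellers $1,\dots,r-2$ and buyers $1,\dots,r-1$ trade. Of sellers $r-1$ and $r$, the one with the earlier name competes with $Y$. The other one and $X$ both trade if $x\ge b_r$; otherwise neither does.

\smallskip
In each case equally many buyers and sellers trade. The rule is symmetric under exchanging the two sides and negating all bids.

\paragraph{Attachment.}
Each anchor is \emph{attached} to himself. For a candidate buyer $i$, let $c_1\ge\dots\ge c_{r-1}$ be the bids of the other candidate buyers, let $c_0=+\infty$, and put
\begin{equation}\label{eq:abc}
c=c_{r-1},\qquad \alpha=(c_{r-2}+s_{r-1})/2,\qquad \beta=2s_r-s_{r-2}.
\end{equation}
Call the last of these other buyers the \emph{neighbor} of $i$. Buyer $i$ is attached to $Y$ if $\alpha\le c<\beta$ and his name is later than his neighbor's. Otherwise he is attached to $X$. Candidate sellers are attached by the symmetric rule.

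\paragraph{Payments.}
Every trading buyer pays his \emph{critical price}, the infimum of the bids with which he would trade. Every trading seller receives his critical price, the supremum of the asks with which he would trade. Define the reference price
\[
p:=\operatorname{median}\{s_r,\,m,\,b_r\},\qquad\text{where } m:=(b_{r-1}+s_{r-1})/2 .
\]
The \emph{margin} of a trading buyer is his critical price minus $p$. The margin of a trading seller is $p$ minus his critical price. All other margins are zero. Finally, two rebates are paid: $Y$ receives the sum of the margins of the traders attached to $X$, and $X$ receives the sum of the margins of the traders attached to $Y$.

\begin{example}
The ordinary buyers bid $12,10,9$, the ordinary sellers ask $0,2,3$, and $x=11$, $y=1$. Then $r=3$ and both tests pass. Buyers $12,11,10$ trade at critical price $9$, and sellers $0,1,2$ trade at critical price $3$. Here $p=6$, so each of the six margins is $3$. The trading buyers are attached to $X$ and the trading sellers to $Y$. Each anchor receives a rebate of $9$. \qed
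\end{example}

\begin{theorem}\label{thm:main}
DSBBA is deterministic, prior-free, individually-rational, strongly budget-balanced and dominant-strategy truthful. On every input with $k\ge3$ efficient deals, its market-gain-from-trade is at least $1-1/(k-\frac32)$ of the optimum.
\end{theorem}

The proof rests on two lemmas. Call the allocation \emph{monotone} if a trading buyer still trades after raising his bid, and a trading seller still trades after lowering his ask.

\begin{lemma}\label{lem:one}
The allocation is monotone. Moreover, the margin of a trader attached to one anchor does not depend on the bid of the other anchor.
\end{lemma}
\begin{proof}
The number $r$, the admissions, the attachments and $p$ depend only on the ordinary bids. By symmetry it suffices to show the following for each buyer: the set of bids with which he trades is upward closed, and if he is attached to one anchor, this set is independent of the other anchor's bid.

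Suppose $r\ge2$. The anchor $X$ trades iff he beats an opponent determined by the ordinary bids (Cases 1 and 2), or iff $x\ge b_r$ (Case 3). If $r\le1$ he never trades. So the claim holds for $X$.

Now vary the bid $t$ of an ordinary buyer $i$. If he is a candidate and raises his bid, then the set of the first $r$ buyers is unchanged, $b_r$ does not decrease, and the later bids are unchanged. Hence the bids that make him a candidate form an upward-closed set. On this set, $r$, the candidates, the neighbor of $i$ and the numbers in \eqref{eq:abc} are constant. If the set is empty, or $r\le1$ on it, then $i$ never trades.

Otherwise, as $t$ grows, $i$ passes through four ranges, some of which may be empty: non-candidate, rank $r$, rank $r-1$, and rank at most $r-2$. He never trades in the first range and always trades in the last. In the two middle ranges,
\[
b_{r-2}=c_{r-2},\qquad b_{r-1}=\max(t,c),\qquad b_r=\min(t,c).
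\]
So test \eqref{eq:buy} reads $\min(t,c)\ge\alpha$, and test \eqref{eq:sell} reads $\max(t,c)\ge\beta$. There are three possibilities for these two ranges.
\begin{itemize}
\item $c<\alpha$. Test \eqref{eq:buy} always fails, so $i$ does not trade at rank $r$. At rank $r-1$, he trades if $t\ge\beta$ (Case 3), and otherwise he trades iff he beats $X$ (Case 1).
\item $c\ge\alpha$ and $c\ge\beta$. Test \eqref{eq:sell} always passes. At rank $r$, he trades iff $t\ge\alpha$ and he beats $X$. At rank $r-1$, both tests pass and he trades.
\item $\alpha\le c<\beta$. If $t<\alpha$, he has rank $r$ and is not admitted. If $t\ge\beta$, he has rank $r-1$, both tests pass, and he trades. If $\alpha\le t<\beta$, Case 2 applies at either rank. In this interval, if his name is earlier than his neighbor's, he trades iff he beats $X$. If it is later, he trades iff $y\le s_r$.
\end{itemize}
Each of these rules is monotone in $t$. The very last one does not involve $x$, and it applies exactly when $i$ is attached to $Y$. None of the others involves $y$. \qed
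\end{proof}

\begin{lemma}\label{lem:margin}
All margins are non-negative.
\end{lemma}
\begin{proof}
Again it suffices to consider buyers. The critical price of $X$ is the bid of a candidate buyer, so it is at least $b_r\ge p$.

Let $i$ be a trading ordinary buyer, and let $b_j$, $m$ and $p$ refer to the actual bids. Deleting $i$ from the candidates leaves $c\ge b_r$ and $c_{r-2}\ge b_{r-1}$; the latter gives $\alpha\ge m$. Let $t$ be any bid with which $i$ would trade. He would be a candidate, so $t\ge s_r$. Either his rank would be less than $r$, so $t\ge c$, or he would pass \eqref{eq:buy} at rank $r$, so $t\ge\alpha$. Therefore $t\ge\max(s_r,\min(b_r,m))=p$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The mechanism uses no randomness and no prior.

\smallskip\noindent\textbf{Budget.} Equally many buyers and sellers trade, so $p$ cancels from the sum of all margins. That sum is thus the surplus left by the critical prices, and the rebates pay it out exactly.

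\smallskip\noindent\textbf{Incentives.} A monotone allocation with critical prices is truthful and individually-rational \cite{Nisan}: each trader faces a price that is independent of his bid, trades if this is strictly profitable, and does not trade if it causes a loss. By Lemma~\ref{lem:one}, each anchor's rebate is independent of his own bid, so truthfulness is preserved. By Lemma~\ref{lem:margin}, the rebates are non-negative, so individual rationality is preserved.

\smallskip\noindent\textbf{Gain-from-trade.} By budget balance, the market-gain-from-trade equals the gain $\ALG$ of the allocation. Let $g_j=b_j-s_j$. Let $G_j$ be the $j$-th highest bid minus the $j$-th lowest ask in the whole market, anchors included. Both sequences are non-increasing, and $\OPT=G_1+\dots+G_k$. Each side has only one anchor, so
\begin{equation}\label{eq:interlace}
G_{j+1}\le g_j\le G_j ,
\end{equation}
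and hence $k\in\{r,r+1\}$. In particular, $k\ge3$ implies $r\ge2$. We prove that
\begin{equation}\label{eq:goal}
\OPT-\ALG\le \frac{\ALG}{r-3/2}.
\end{equation}
This gives $\ALG\ge\bigl(1-1/(r-\frac12)\bigr)\OPT$, and the theorem follows from $r\ge k-1$.

In \emph{Case 1} the best $q$ buyers and sellers of the whole market trade, so $\ALG=G_1+\dots+G_q$. If $q=r$, the loss is at most $G_r\le\ALG/r$. If $r=2$ and $q=1$, the loss is at most $2G_1=2\ALG$, which is \eqref{eq:goal}. If $r\ge3$ and $q=r-1$, both tests fail, and together they give $2g_r<g_{r-2}-g_{r-1}$. By \eqref{eq:interlace},
\[
\OPT-\ALG\le g_{r-1}+g_r<\frac{g_{r-2}+g_{r-1}}2\le\frac{g_1+\dots+g_{r-1}}{r-1}\le\frac{\ALG}{r-1}.
\]

In \emph{Case 2} we have $r\ge3$. Put $d=b_{r-1}-s_r$ and $e=b_r-s_r$, so that $d\ge e\ge0$. The failure of \eqref{eq:sell} gives $g_{r-2}\ge b_{r-1}-s_{r-2}>2d$. The winner of the competition, paired with seller $r-1$, gains at least $e$. The deal of $Y$, if it is made, has a non-negative gain. Hence
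\begin{equation}\label{eq:alg}
\ALG\ge2(r-2)d+e .
\end{equation}
To bound the loss, give a buyer of value $v$ the score $\max(v-s_r,0)$, and a seller of value $v$ the score $\max(s_r-v,0)$. Every trading buyer has value at least $s_r$ and every trading seller at most $s_r$, so $\ALG$ is the total score of those who trade. Since $k\le r+1$, $\OPT$ is at most the total score of all sellers and the best $r+1$ buyers.

Every seller with a positive score trades. The best $r+1$ buyers have values $b_1,\dots,b_r$ and $z:=\max(x,b_{r+1})$, where $z=x$ if there is no buyer $r+1$. Write $\{b_{r-1},b_r\}=\{u,w\}$, where $u$ is the bid of the opponent of $X$. The winner of the competition has value $\max(u,x)=\max(u,z)$. So the loss is at most the score of $w$ plus the score of $\min(u,z)$, which is at most $d+e$. By \eqref{eq:alg},
\[
\ALG-(r-\tfrac32)(d+e)\ge(r-\tfrac52)(d-e)\ge0,
\]
which proves \eqref{eq:goal}. \emph{Case 3} is symmetric. \qed
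\end{proof}

The analysis is tight for $k\ge4$. Let all $k$ buyers bid $2$. Let $k-3$ ordinary sellers ask $0$, let two more ask $1+\varepsilon$, and let $y=1+2\varepsilon$. Case 2 applies, $Y$ does not trade, and the ratio tends to $(2k-5)/(2k-3)$ as $\varepsilon\to0$.

\subsection{Alternatives}
A simpler variant never admits the traders of rank $r$. Both lemmas remain valid, with $\alpha=\beta=+\infty$ for buyers and symmetrically for sellers. The best $r-1\ge k-2$ deals are made, so the ratio is at least $1-2/k$. The admission tests thus halve the loss in large markets.

Two other simplifications fail.
\begin{itemize}
\item In Case 2, the roles cannot be assigned by rank instead of by name. Suppose the higher buyer competes with $X$. When $x$ is large and $y$ is small, only the lower buyer trades, which violates monotonicity. The opposite assignment fails when $x$ is small and $y$ is large.
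\item McAfee's mechanism cannot be balanced by adding rebates. Take a market with exactly $k$ traders per side and $k$ efficient deals. Any buyer can reduce McAfee's surplus to zero by bidding the highest ask, and any seller can do so by asking the lowest bid. Rebates that are non-negative, independent of the recipient's bid and cause no deficit must therefore all be zero in this market.
\end{itemize}

\section{Single-Price Mechanisms}\label{sec:single}
A mechanism is \emph{single-price} if, on each input, all trading buyers pay the same price, all trading sellers receive that price, and there are no other transfers. The price may depend on the bids and names in any way. Every run of SBBA has this form.

\begin{theorem}\label{thm:single}
Let $k\ge3$ and $\rho>1/2$. No deterministic, truthful, individually-rational single-price mechanism for $k$ buyers and $k$ sellers attains a fraction $\rho$ of the optimal gain-from-trade on all inputs with $k$ efficient deals.
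\end{theorem}

Suppose that such a mechanism exists. We use two immediate consequences of truthfulness, together with their mirror images for sellers. In both, the other bids are fixed.
\begin{description}
\item[(T1)] A buyer pays the same price at all bids with which he trades. If there is such a bid, he trades with every bid above that price.
\item[(T2)] If a buyer does not trade with bid $t$, then at any bid with which he does trade, the price is at least $t$.
\end{description}
Choose $\varepsilon\in(0,\frac12)$ with $1/(2-\varepsilon)<\rho$, and put $L=4k$. Call an input \emph{clustered} if all its entries lie in $[L,L+4]$, entries on the same side differ by at most $\varepsilon$, and every bid exceeds every ask by at least $\frac12$. On such an input some trade must occur, so the price is defined.

\subsection{The best traders must trade}
\begin{lemma}\label{lem:top}
On a clustered input, a strictly highest buyer trades, and so does a strictly lowest seller.
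\end{lemma}
\begin{proof}
Suppose the strictly highest buyer bids $t$ and does not trade. Let $c_1\ge\dots\ge c_{k-1}$ be the other bids and $S_1\le\dots\le S_k$ the asks. The optimal gain without him is $K=\sum_{j<k}(c_j-S_j)$, and $1\le K\le4k$.

Raise his bid to $t'=S_1+K\ge c_1+\frac12>t$. There are still $k$ efficient deals, and the optimum is $K+t'-S_k\ge(2-\varepsilon)K$. If he does not trade, the gain is at most $K$. If he trades, then by (T2) the price exceeds all other bids, so his deal is the only one and the gain is at most $t'-S_1=K$. Either way the ratio is below $\rho$.

The argument for sellers is symmetric. The lowered ask is the highest bid minus $K$, which is non-negative by the choice of $L$. \qed
\end{proof}

\subsection{Find inputs on which everyone trades}
Say that a vector is \emph{from} a set if its $k$ entries are distinct elements of that set. In the rest of this section, $b$ and $s$ denote the vectors of all bids and all asks, indexed by name.

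\begin{lemma}\label{lem:block}
For every integer $T\ge k$ and every $a\in\{L,L+2\}$, there are $T$-element sets $A\subset[a+1,a+1+\frac\varepsilon2]$ and $C\subset[a,a+\frac\varepsilon2]$ such that everyone trades whenever $b$ is from $A$ and $s$ is from $C$.
\end{lemma}
\begin{proof}
Let $M>2T^k$. In the first interval, choose $T$-element sets $A_1,\dots,A_M$, each entirely below the next. In the second, choose $C_1,\dots,C_M$, each entirely above the next. All inputs in these intervals are clustered. Call an input on which someone does not trade \emph{low} if its price is at most $a+\frac12$, and \emph{high} otherwise. Such an input has both a non-trading buyer and a non-trading seller.

Fix $s$, and suppose that $(b,s)$ is low for some $b$ from $A_u$. Let $b'$ be from $A_{u'}$ with $u'>u$. Raise the bid of a non-trading buyer to a number between $A_u$ and $A_{u'}$. By Lemma~\ref{lem:top} he trades, and by (T2) the price is now at least $a+1$. Next, move the buyers one at a time to their bids in $b'$, in increasing order of these bids. Each mover becomes strictly highest, so he trades. By (T1) or (T2), the price is either unchanged or at least his previous bid. Thus it remains at least $a+1$, and $(b',s)$ is not low.

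So for each $s$, at most one of the sets $A_u$ contains a vector $b$ for which $(b,s)$ is low. There are at most $MT^k$ vectors $s$ from the sets $C_v$. Hence at most $MT^k$ pairs $(A_u,C_v)$ contain a low input. Symmetrically, at most $MT^k$ pairs contain a high input. Since $M^2>2MT^k$, some pair contains neither. \qed
\end{proof}

\subsection{Force two prices on one input}
\begin{proof}[of Theorem~\ref{thm:single}]
Let $R=\lceil6/\varepsilon\rceil$, $n=kR$ and $T=n+k+1$. Apply Lemma~\ref{lem:block} with $a=L$ to get $(A,C)$, and with $a=L+2$ to get $(A',C')$. Let $C(t)$ be $C$ without its largest element and its $t$ smallest elements. Let $A'(t)$ be $A'$ without its smallest element and its $t$ largest elements. Fix $s^*$ from $C(n)$ and $b^*$ from $A'(n)$.

Take any $b^0$ from $A$ and move it to $b^*$ in $R$ rounds. In each round, every buyer $i$ in turn raises his bid by $(b^*_i-b^0_i)/R\in(0,\frac\varepsilon2]$. This gives vectors $b^0,b^1,\dots,b^n=b^*$. Between rounds the bids lie within $\varepsilon/2$ of each other, so every $(b^t,s)$ with $s$ from $C$ is clustered. We prove by induction on $t$:
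\begin{quote}
For every $s$ from $C(t)$, everyone trades on $(b^t,s)$, and the price lies in $[\max C,\;L+1+\frac\varepsilon2]$.
\end{quote}

For $t=0$, everyone trades by Lemma~\ref{lem:block}, and the upper bound follows from individual rationality. If one seller changes his ask to $\max C$, he still trades by the same lemma, and by (T1) the price is the same. This gives the lower bound.

Assume the claim for $t<n$. By (T1), passing from $b^t$ to $b^{t+1}$ preserves the price for every $s$ from $C(t)$. Now let $s$ be from $C(t+1)$, and let $j$ be any seller. Replace his ask by $\min C(t)$ to get a vector $s'$ from $C(t)$. By Lemma~\ref{lem:top}, he trades on $(b^{t+1},s')$, at a price of at least $\max C>s_j$. By (T1), he also trades on $(b^{t+1},s)$. So all sellers trade, and hence all buyers do. This completes the induction.

In particular, the price on $(b^*,s^*)$ is at most $L+1+\frac\varepsilon2$. The mirror argument starts with asks from $C'$ and lowers them to $s^*$, using the sets $A'(t)$. It shows that the price on the same input lies in $[L+2,\;\min A']$, a contradiction. \qed
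\end{proof}

\section{Future Work}
1. Theorem~\ref{thm:main} uses rebates to agents who might not trade, and Theorem~\ref{thm:single} rules out only a single price. Can a deterministic mechanism with the other properties of DSBBA approach the optimum using several prices, with no payments to non-traders?

\noindent 2. Can a mechanism with the properties of DSBBA reach the ratio $1-1/k$ exactly, or exceed it for large $k$?

\end{document}
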